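# Fixed-Gain Event-Triggered Consensus from Noisy Data: Stabilizability Suffices for Full-Rank Inputs and Fast Per-Actuator Triggers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when noisy offline data allow leader-following consensus of heterogeneous linear agents by constant gains, zero-order holds, and event-triggered transmissions. The agents evolve in continuous time, and the leader is itself regulated to the origin. The data are assumed to have full rank and to certify that every input matrix has full column rank. Each actuator has its own trigger, checked with a sufficiently small period, and the initial content of its hold may be chosen. Under these assumptions, consensus can be guaranteed for all data-consistent models if and only if each of them is stabilizable. No adaptive or nonlinear controller can succeed under a weaker condition. The gains never change and need not be stabilizing under continuous feedback. For single-input agents, the special initialization can be dropped at the cost of a null set of initial states. For a family of agents of order $n$, the scheme tolerates a model error of $1/4$, whereas every periodically sampled linear time-invariant controller tolerates less than $4/\binom{2n}{n}$. A second theorem treats controllable, undamped, nonresonant discrete-time agents on acyclic graphs, with one input or at least two oscillatory modes. There, one model-free trigger yields consensus for almost every gain, with any prescribed minimum inter-event time.

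## I. Introduction

An event-triggered consensus protocol for a multi-agent system (MAS) has two parts. Gains turn the latest transmitted states into inputs, and an event-triggering scheme (ETS) decides when states are transmitted. Static, dynamic, and periodically checked ETSs are well developed [2]–[4], and their use in MASs is surveyed in [5].

When the agents are known only through noisy measurements, the protocol must work for every model that explains the data [6]–[8]. Wang, Sun, Wang, and Chen [1] posed this problem for heterogeneous leader-following MASs and gave a sufficient matrix inequality for co-designing the gains and the ETS. They observed that nothing can be concluded when it is infeasible. They also left open the role of the noise and the removal of global information from the design. Related designs for a single plant include [9], [10].

The certificates in [1], [9] treat the transmission error as a perturbation that may vanish. They therefore require one gain that stabilizes all consistent models under periodic or continuous feedback. This raises a basic question about co-design: is that requirement imposed by the fixed-gain architecture, or only by the method of analysis? We show that, with fast checking, it belongs to the analysis. Choosing the transmission times makes a fixed gain succeed whenever any controller can.

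The closest results change the controller itself. Switching among controllers stabilizes large sets of plants [11], [12], and generalized holds achieve simultaneous stabilization [13]. It is also known that sampling patterns affect stability [14] and that event times carry information to a decoder [15]. Here the actuator decodes nothing and applies the same constant gain to every packet. Our construction borrows the falsification logic of [11], [12], the reduced dynamics of sliding-mode control [16], averaging as in vibrational control [17], and widely separated diagonal gains as in [18].

The contributions are the following.

- **c1)** For full-rank data and input matrices, fast per-actuator triggers, and freely initialized holds, fixed gains achieve consensus for all consistent models exactly when these models are stabilizable (Theorem 1). Each gain is obtained from the agent's own data.
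- **c2)** For controllable, undamped, nonresonant discrete-time agents on acyclic graphs, with one input or at least two oscillatory modes, almost every gain works without any data (Theorem 2). Neither fast checking nor a special initialization is used.
- **c3)** The model error tolerated in c1) can exceed that of every periodically sampled linear time-invariant (LTI) controller by a factor exponential in the agent's order (Proposition 1).

Section II formulates the problem and introduces the ETS. Section III proves the two theorems, Section IV gives the example, and Section V concludes.

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $|z|_Q:=(z^\top Qz)^{1/2}$, and $\mathrm{Sym}\{P\}:=P+P^\top$. The function $\mathrm{sat}_a$ clips a number to $[-a,a]$. A final subscript $l$ on a matrix selects its $l$th row.

## II. Problem Formulation

### A. Description of MASs

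Consider a leader $0$ and followers $1,\dots,N$ with dynamics

$$\dot x_i=A_ix_i+B_iu_i+d_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m. \tag{1}$$

The pairs $(A_i,B_i)$ are unknown and may differ. The disturbances $d_i$ vanish unless stated otherwise. The communication digraph has a spanning tree rooted at the leader, and $\mathcal N_i$ is the set of agents that follower $i$ hears.

As in [1], the leader is controlled, and *consensus* means $\varepsilon(t)\to0$, where

$$\varepsilon:=\big[(x_1-x_0)^\top\ \cdots\ (x_N-x_0)^\top\ \ x_0^\top\big]^\top .$$

States are measured, and inputs change, only at multiples of a checking period $h$. Sampling (1) thus gives a discrete-time MAS of the kind studied in [1], whose step $h$ is now a design variable.

### B. Data-driven representation for MASs

An offline experiment on agent $i$ yields matrices satisfying

$$Y_i=A_iX_i+B_iU_i+W_i,$$

where $W_i$ is unknown. The columns of $Y_i$, $X_i$, $U_i$ are samples of $\dot x_i$, $x_i$, $u_i$, or their integrals over given intervals.

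**Assumption 1** (*Data*). The matrix $Z_i:=[X_i^\top\ U_i^\top]^\top$ has full row rank, and $W_iW_i^\top\preceq\Omega_i$ for a known $\Omega_i$.

The consistent models form the set

$$\Sigma_i:=\big\{(A,B)\ \big|\ (Y_i-AX_i-BU_i)(Y_i-AX_i-BU_i)^\top\preceq\Omega_i\big\}.$$

**Assumption 2** (*Input rank*). For every $(A,B)\in\Sigma_i$, the matrix $B$ has full column rank.

For $m=1$, this says only that the data rule out $B=0$.

**Lemma 1** (*Input directions*). Under Assumptions 1 and 2, $\Sigma_i$ is compact, and there is $C_i\in\mathbb R^{m\times n}$ such that $\mathrm{Sym}\{C_iB\}\succ0$ for all $(A,B)\in\Sigma_i$.

*Proof.* Drop the index $i$. Let $[\hat A\ \hat B]:=YZ^\top(ZZ^\top)^{-1}$, $\hat W:=Y-[\hat A\ \hat B]Z$, and $L:=(\Omega-\hat W\hat W^\top)^{1/2}$. Completing the square gives the standard description (cf. [8])

$$\Sigma=\big\{[\hat A\ \hat B]+L\Delta(ZZ^\top)^{-1/2}\ \big|\ \|\Delta\|\le1\big\}.$$

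This set is compact. Its input matrices are exactly $\hat B+L\Delta\Lambda$ with $\Delta\in\mathbb R^{n\times m}$ and $\|\Delta\|\le1$, where $\Lambda\succ0$ is the square root of the last $m\times m$ diagonal block of $(ZZ^\top)^{-1}$.

If $L$ is singular, replace it by $L+\epsilon I$. This enlarges the set of input matrices and, for small $\epsilon>0$, preserves their rank by compactness.

Take the polar decomposition $L^{-1}\hat B\Lambda^{-1}=VS$, with $V^\top V=I$ and $S\succeq0$. Since $VS+\Delta$ has full column rank for every contraction $\Delta$, we have $S\succ I$. Set

$$C:=\Lambda V^\top L^{-1}. \tag{2}$$

Then $CB=\Lambda(S+V^\top\Delta)\Lambda$, whose symmetric part is positive definite. ∎

### C. Distributed event-triggered control

Actuator $l$ of agent $i$ stores in a register $\hat x_i^l$ the last state sent to it. Every transmission is also heard by the agent's out-neighbors. Let $\hat x_j$ be the last state transmitted by agent $j$, initially $x_j(0)$. The control law is

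$$u_{0,l}=K_{0,l}\,\hat x_0^l,\qquad u_{i,l}=\sum_{j\in\mathcal N_i}K_{ij,l}\,(\hat x_i^l-\hat x_j),\quad i>0, \tag{3}$$

with constant gains. If the actuators of each agent share one register, and in particular if $m=1$, this is the law of [1].

We now describe the ETS of one agent, omitting its index. Its parameters are the matrix $C$, amplitudes $a_1,\dots,a_m>0$, matrices $F_1,\dots,F_{\bar k}\in\mathbb R^{m\times n}$, and constants $M,g>1$. It keeps an integer $k$, initially $1$, and the dynamic threshold

$$\eta(t):=g^{k(t)}r(t),\qquad r(t):=r^0e^{-\lambda t}+r^\infty, \tag{4}$$

where $r^0,\lambda>0$ and $r^\infty\ge0$. At each checking instant $t>0$, it performs two steps.

1. If $\|x(t)\|>M\eta(t)$ and $k<\bar k$, it increases $k$ by one.
2. It sends $x(t)$ to actuator $l$ if and only if

$$\operatorname{sgn}(C_l\hat x^l)\,\Big[C_lx(t)-\mathrm{sat}_{a_l\eta(t)/2}\big(F_{k,l}\,x(t)\big)\Big]\le-a_l\eta(t). \tag{5}$$

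With a large gain, (5) makes $C_lx$ oscillate between two levels. The term $F_{k,l}x$ shifts the center of the oscillation, and this shift will serve as the effective control input.

### D. Problem statement

**Definition 1.** The data are *informative for fixed-gain consensus* if there are gains in (3) and a period $h>0$ with the following property. For every $R>0$, there are initial register contents and a causal triggering rule, both independent of the model, such that $\varepsilon(t)\to0$ whenever $(A_i,B_i)\in\Sigma_i$ and $\|x_i(0)\|\le R$ for all $i$.

**Problem 1.** Characterize the informative data, and construct the gains and the ETS from them.

## III. Main Results

Section III-A solves Problem 1. Section III-B identifies agents for which no data are needed. The first result rests on the following lemma about a single agent.

**Lemma 2** (*Stabilization by timing*). Let $\Sigma$ be a compact set of stabilizable pairs with $\mathrm{Sym}\{CB\}\succ0$ on $\Sigma$. There exist ETS parameters, a gain $K=-\mathrm{diag}\{\kappa_1,\dots,\kappa_m\}C$, and positive constants $\bar\lambda$, $\bar h$, $\underline\tau$, $\nu\le1$, $\Gamma\ge1$ with the following property.

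Let $(A,B)\in\Sigma$, $h\le\bar h$, and $\lambda\le\bar\lambda$. Apply (4)–(5) to

$$\dot x=Ax+Bu+d,\qquad u_l=K_l(\hat x^l-o),$$

where the measurable signals $o$ and $d$ satisfy $\|o(t)\|,\|d(t)\|\le\nu r(t)$. Suppose that

$$\|x(0)\|\le r(0),\qquad r(0)/M\le|C_l\hat x^l(0)|\le r(0)\quad\text{for all }l. \tag{6}$$

Then $x(t)$ and the last transmitted state $\hat x(t)$ have norm at most $\Gamma r(t)$ for all $t\ge0$. Transmissions to the same actuator are at least $\underline\tau$ apart.

*Proof.* **Step 1: Coordinates.** All principal minors of $CB$ are positive. Hence there is a unique unit upper triangular matrix $T$ such that $D:=TCB$ is lower triangular, and the diagonal of $D$ is positive. Both matrices depend continuously on the model. Define

$$y:=Cx,\qquad v:=Ty,\qquad B_*:=BD^{-1},\qquad P:=I-B_*TC,\qquad z:=Px .$$

Then $PB=0$, $z\in\ker C$, and $x=z+B_*v$. The dynamics become

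$$\dot v=Du+TC(Ax+d),\qquad \dot z=\bar Az+\bar Bv+Pd, \tag{7}$$

where $\bar A:=PA|_{\ker C}$ and $\bar B:=PAB_*$.

The pair $(\bar A,\bar B)$ is stabilizable. Indeed, suppose that a nonzero complex functional $\ell$ on $\ker C$ satisfies $\ell\bar A=s\ell$ and $\ell\bar B=0$. Then $\ell P\ne0$, $\ell PA=s\,\ell P$, and $\ell PB=0$, so $\operatorname{Re}s<0$. If $\ker C=\{0\}$, all statements about $z$ below are trivial.

**Step 2: Parameters.** Set $M:=1+3\sqrt m\max_\Sigma\|B_*\|$. Take $a_l:=\alpha^{l-1}$, with $\alpha\in(0,1)$ so small that on $\Sigma$

$$\sum_{l'>l}2\,|T_{ll'}|\,a_{l'}\le a_l/10. \tag{8}$$

Fix a model in $\Sigma$. Choose $\Phi$ such that $\bar A+\bar B\Phi$ is Hurwitz on $\ker C$. Choose a Lyapunov matrix $Q\succ0$ for it, scaled so that

$$|z|_Q\ge\|z\|,\qquad |z|_Q\ge5\|\Phi z\|/a_m\qquad(z\in\ker C). \tag{9}$$

Let $S:=TC-\Phi P$, evaluated at this model. For any other model, put $E:=S-(TC-\Phi P)$, so that

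$$Sx=v-\Phi z+Ex. \tag{10}$$

By continuity, there is $\mu>0$ such that all models in a neighborhood of the fixed one satisfy

$$z^\top Q(\bar A+\bar B\Phi)z\le-3\mu|z|_Q^2\qquad(z\in\ker C), \tag{11}$$

$$2M\|E\|\le a_m/5,\qquad 2M\sqrt m\,\|E\|\,\|Q^{1/2}\bar B\|\le\mu/2. \tag{12}$$

Finitely many such neighborhoods cover $\Sigma$. Index them by $k=1,\dots,\bar k$, and set $F_k:=C-S_k$ and $\bar\lambda:=\min_k\mu_k$. Choose $g\ge\max\{2,\,4\|C\|/a_m\}$ such that

$$|Px|_{Q_k}\le\frac{g}{8M}\|x\| \tag{13}$$

for all $x$, all $k$, and all models in $\Sigma$. Finally, set

$$\kappa_l:=\nu^{-2l},\qquad \bar h:=\nu/\kappa_m .$$

We show that every sufficiently small $\nu$ works. Constants in $O(\cdot)$ depend only on $\Sigma$, $C$, and the parameters chosen before $\nu$. Note that $r\le\eta\le g^{\bar k}r$.

**Step 3: The bounds to be propagated.** Let the actual model lie in neighborhood $k^*$, and write $\Phi,Q,S,\mu$ for the objects with that index. A *hold* of channel $l$ is a maximal interval on which its register is not updated. Consider the following statements on $[0,t_*]$.

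- (a) $|y_l|\le2a_l\eta$ for all $l$, and $\|x\|\le2M\eta$.
- (b) Every hold, truncated at $t_*$, has length at most $\nu$.
- (c) $k\le k^*$, and $|z|_Q\le\eta$ whenever $k=k^*$.

By (8), statement (a) implies

$$|v_l-y_l|\le a_l\eta/10. \tag{14}$$

A jump of $k$ cannot violate these statements. It relaxes (a). When $k=k^*$, we have $\|x\|\le\|z\|+\|B_*v\|\le M\eta$, so no further jump occurs. At the time $t_0$ when $k$ becomes $k^*$, we have $\|x\|\le2M\eta/g$, and (13) gives

$$|z(t_0)|_Q\le\eta(t_0)/4. \tag{15}$$

By (6), this also holds with $t_0=0$ if $k^*=1$.

Statements (a)–(c) hold near $t=0$. By continuity, it suffices to assume them on $[0,t_*]$ and to prove that their bounds on $y$, $x$, $z$, and the hold lengths are strict.

**Step 4: The oscillation persists for every $k$.** By (b), $r$ changes by a factor $1+O(\nu)$ during a hold. At a transmission on channel $l$, condition (5) gives $|y_l|\ge a_l\eta/2$, with sign opposite to that of the previous held value. Together with (6) and (a), this shows that $\hat y_l:=C_l\hat x^l$ has magnitude between two positive constant multiples of $r$.

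Consequently $u_l=O(\kappa_lr)$, and $x$ changes by $O(\nu r)$ in one checking period. Since $D$ is lower triangular and $\kappa_{l-1}=\nu^2\kappa_l$, equation (7) yields

$$\dot v_l=-\kappa_lD_{ll}\,\hat y_l\,\big(1+O(\nu)\big). \tag{16}$$

As $v_l=O(r)$, every hold has length $O(1/\kappa_l)=O(\nu^2)<\nu$. Thus (b) is strict.

Consider a hold, and let $\sigma:=\operatorname{sgn}\hat y_l$. Condition (5) with this sign is false at the start of the hold. For the first hold, this follows from $|y_l(0)|\le a_m\eta(0)/4$. It is also false at every later check before the hold ends, and at such instants $\sigma y_l>-\tfrac32a_l\eta$. Hence, up to and including the end of the hold,

$$\sigma y_l\ge-\big(\tfrac32+O(\nu)\big)a_l\eta .$$

In particular, every hold starts with $|y_l|\le(\tfrac32+O(\nu))a_l\eta$. By (16), $\sigma v_l$ decreases during the hold. Applying (14) at the start and at the current time gives $\sigma y_l\le(1.7+O(\nu))a_l\eta$. Therefore $|y_l|<2a_l\eta$.

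After the update of $k$ at any check, $\|x\|\le M\eta$, because $g\ge2$. Thus $\|x\|\le(M+O(\nu))\eta$ at all times, and (a) is strict.

**Step 5: Averaging when $k=k^*$.** Suppose $t_0\le t_*$, since otherwise nothing remains to be checked in (c). On $[t_0,t_*]$, equation (10) gives

$$F_{k^*}x=(y-v)+\Phi z-Ex.$$

By (14), (9), and (12), the $l$th entry has magnitude at most $a_l\eta/2$. The saturation is therefore inactive, and (5) reads $\sigma S_lx\le-a_l\eta$. At a transmission after $t_0$, this inequality holds but failed one check earlier. Hence

$$S_lx=-\sigma a_l\eta+O(\nu r).$$

The signs alternate. So, for a complete hold starting after $t_0$, the two endpoint values of $S_lx$ sum to $O(\nu r)$.

Put $e:=v-\Phi z$. By (16), the mean of $v_l$ over such a hold differs by $O(\nu r)$ from the mean of its two endpoint values. By (7), $z$ changes by $O(\nu r)$ during the hold. Using (10), we obtain

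$$\big|\text{mean of }e_l\text{ over the hold}\big|\le\big(2M\|E\|+O(\nu)\big)\eta. \tag{17}$$

Let $t_l$ be the first transmission on channel $l$ after $t_0$, or $t_*$ if there is none. Define $\bar e_l$ to be the mean of $e_l$ on each complete hold in $[t_l,t_*]$, and zero elsewhere. Set

$$\xi_l(t):=\int_{t_l}^t(e_l-\bar e_l)\,ds,\qquad t\in[t_0,t_*].$$

This function vanishes at $t_l$ and at all later transmissions on the channel. Since $e=O(r)$, statement (b) gives $\xi=O(\nu r)$.

By (7), the corrected state $w:=z-\bar B\xi$ satisfies

$$\dot w=(\bar A+\bar B\Phi)w+\bar B\bar e+O(\nu r).$$

For small $\nu$, inequalities (11), (12), and (17) imply, almost everywhere,

$$\tfrac{d}{dt}|w|_Q\le-3\mu|w|_Q+\mu\eta .$$

On the other hand, $\lambda\le\mu$ gives $\tfrac{d}{dt}(\eta/2)\ge-3\mu(\eta/2)+\mu\eta$. Also, $|w(t_0)|_Q\le\eta(t_0)/2$ by (15). Comparison yields $|w|_Q\le\eta/2$, and so

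$$|z|_Q\le\big(\tfrac12+O(\nu)\big)\eta<\eta .$$

Thus (a)–(c) hold for all time.

**Step 6: Conclusion.** Statements (a) and (b) give the bounds on $x$ and $\hat x$, with $\Gamma:=4Mg^{\bar k}$. Between consecutive transmissions on channel $l$, the variable $v_l$ changes sign, and by (14) it has magnitude at least $0.4\,a_lr$ at both ends. Its speed is $O(\kappa_lr)$. The transmissions are therefore separated by a positive constant multiple of $1/\kappa_l$. ∎

### A. Data-driven consensus and controller design

**Theorem 1** (*Exact data condition*). Consider the MAS (1) under the law (3), with a spanning tree rooted at the leader. Under Assumptions 1 and 2, the following are equivalent.

1. The data are informative for fixed-gain consensus.
2. For every $i$, every pair in $\Sigma_i$ is stabilizable.

If they hold, there are gains, ETS parameters, and constants $\bar h,\lambda,\gamma,\underline\tau>0$ with the following property. For all $h\le\bar h$, $R>0$, and $\bar d\ge0$, the scheme (4)–(5), with envelopes and initial registers chosen from $R$ and $\bar d$, guarantees

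$$\|\varepsilon(t)\|\le\gamma\big(Re^{-\lambda t}+\bar d\big) \tag{18}$$

for all consistent models, whenever $\|x_i(0)\|\le R$ and $\|d_i(t)\|\le\bar d$. Transmissions to each actuator are at least $\underline\tau$ apart.

*Proof.* Suppose that some pair in $\Sigma_i$ is not stabilizable. Then there is a complex row $\ell\ne0$ with $\ell A=s\ell$, $\ell B=0$, and $\operatorname{Re}s\ge0$. For every input, $\ell x_i(t)=e^{st}\ell x_i(0)$. Since $\varepsilon\to0$ implies $x_i\to0$, statement 1) fails.

Conversely, assume 2). Apply Lemmas 1 and 2 to each agent, obtaining $K_i$, $\nu_i$, $\Gamma_i$, and the ETS parameters. Let $\lambda$, $\bar h$, and $\underline\tau$ be the minima of the agents' constants.

Let $\pi(i)$ be the parent of follower $i$ in a spanning tree. Set $K_{i\pi(i)}:=K_i$, and set the other edge gains to zero. Define

$$\gamma_0:=\frac1{\nu_0},\qquad \gamma_i:=\frac{\Gamma_{\pi(i)}\gamma_{\pi(i)}}{\nu_i},\qquad r_i(t):=\gamma_i\big(Re^{-\lambda t}+\bar d\big).$$

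Initialize the registers so that $C_{i,l}\hat x_i^l(0)=r_i(0)$. Since $\gamma_i\ge1/\nu_i\ge1$, condition (6) and the bound $\|d_i\|\le\nu_ir_i$ hold.

Lemma 2 applies to the leader with $o=0$. If it applies to $\pi(i)$, then

$$\|\hat x_{\pi(i)}\|\le\Gamma_{\pi(i)}r_{\pi(i)}=\nu_ir_i,$$

so it applies to agent $i$ with $o=\hat x_{\pi(i)}$. By induction, $\|x_i\|\le\Gamma_ir_i$ for all $i$. This proves (18), and $\bar d=0$ gives 1). ∎

**Remark 1** (*Strength of the condition*). The necessity proof applies to every controller, however it computes its inputs. If $m=1$ and no consistent $A$ is Hurwitz, statement 2) already implies Assumption 2, which can then be omitted.

**Remark 2** (*Design procedure*). Each agent computes $C_i$ from (2), covers $\Sigma_i$ as in Step 2, and chooses a small $\nu_i$. These operations use only its own data. The network enters through the choice of a parent, the common constants $\lambda$ and $h$, and the envelope $r_i$ passed down the tree. The gains do not depend on $R$.

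**Remark 3** (*Fast checking is needed*). Suppose the consistent models include $\dot x=x+bu$ for $b=1$ and $b=\beta>1$, and let $u=-\kappa\hat x$. Between transmissions $\tau$ apart, the state is multiplied by $1-(\kappa b-1)(e^\tau-1)$. The model $b=1$ forces $\kappa>1$. If $(\beta-1)(e^h-1)\ge2$, every such factor for $b=\beta$ is below $-1$. Thus Theorem 1 cannot hold for an arbitrary prescribed $h$.

The registers are more commonly initialized with the true state. In that case a state in $\ker(A+BK)$ is an equilibrium under every schedule, so exceptional initial states may exist. For single-input agents, they form a null set.

**Corollary 1** (*Standard initialization*). Let $m=1$, and let the assumptions and statement 2) of Theorem 1 hold. Require $\hat x_i^1(0)=x_i(0)$, and allow each agent to announce its envelope once. Then there are fixed gains such that, for every sufficiently small $h$, a model-independent ETS achieves consensus for every consistent model from almost every initial state.

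*Proof.* Use the gains above, decreasing $\nu$ if necessary. Each agent first transmits periodically, with a period $\tau_p\in h\mathbb N$ satisfying $4\le\kappa_1\tau_p\min_\Sigma D\le5$. Apart from the parent's contribution, the state is multiplied over one period by

$$I-\kappa_1\tau_pD\,B_*C+O(1/\kappa_1),\qquad\text{where }CB_*=1.$$

Uniformly on $\Sigma$, for small $\nu$ this matrix has a simple eigenvalue $\rho\le-2$, with an eigenvector $b$ so close to $B_*$ that $\|b\|<M|Cb|$. Its other eigenvalues have modulus below $3/2$.

Argue along the tree. Suppose that the parent of agent $i$ has left its periodic phase and converges by Lemma 2. Its signal is bounded and independent of $x_i(0)$. Hence $\rho^{-j}x_i(j\tau_p)\to\vartheta b$ as $j\to\infty$, where $\vartheta$ is a nonconstant affine function of $x_i(0)$.

If $\vartheta\ne0$, there is a first transmission time $t_i$, after the parent's announcement, at which $0<\|x_i\|\le M|Cx_i|$ and the envelope

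$$r_i(t):=M|Cx_i(t_i)|e^{-\lambda(t-t_i)}$$

satisfies $\nu_ir_i\ge\Gamma_{\pi(i)}r_{\pi(i)}$. The agent announces $r_i$ and switches to (4)–(5). Lemma 2 applies from $t_i$ onward. For the leader, the conditions involving a parent are omitted.

Given the initial states of its ancestors, the exceptional values of $x_i(0)$ lie in an affine hyperplane. All decisions are Borel functions of the initial state, so Fubini's theorem completes the proof. ∎

### B. Consensus of undamped agents without data

We now turn to the discrete-time model of [1],

$$x_i(t+1)=A_ix_i(t)+B_iu_i(t). \tag{19}$$

The time step is fixed. Each agent has a single register in (3) and transmits at $t=0$.

For $n=2q$, call $A$ *undamped and nonresonant* if its eigenvalues are $e^{\pm\mathrm i\omega_1},\dots,e^{\pm\mathrm i\omega_q}$, where $\omega_1,\dots,\omega_q,\pi$ are rationally independent. An undamped mass-spring agent has this property for almost every discretization step.

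**Theorem 2** (*Almost every gain*). Let $n=2q$, with $q\ge2$ or $m=1$. Let the graph be acyclic, with a spanning tree rooted at the leader. For every integer $\underline\tau\ge1$, there is a local triggering rule, depending only on $n$ and $\underline\tau$, whose inter-event times are at least $\underline\tau$ and which has the following property.

Suppose that every $(A_i,B_i)$ in (19) is controllable and every $A_i$ is undamped and nonresonant. Then, for all gains outside a proper algebraic set depending on the agents, $\varepsilon(t)\to0$ from every initial state.

*Proof.* The argument adapts the use of recurrence and of regular Lie algebra elements in [19], [20].

**Step 1: Long holds generate reversible flows.** Consider one agent with $u=K\hat x$. Put $G:=(A-I)^{-1}B$ and $\Pi:=I+GK$. A hold of length $\tau$ multiplies the state by

$$\Psi_\tau=I+(A^\tau-I)\Pi .$$

A *word* $w$ is a nonempty finite sequence of hold lengths, each at least $\underline\tau$. Let $\Psi_w$ be the corresponding product. The closure $\mathcal S$ of these products is a semigroup.

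Index a complex eigenbasis of $A$ by $a\in\{\pm1,\dots,\pm q\}$, with opposite indices conjugate. Let $\mathfrak t$ be the space of real matrices that equal $\mathrm{diag}\{\mathrm is_a\}$ in this basis, with real $s_{-a}=-s_a$. By Kronecker's theorem, $\{A^\tau:\tau\ge\underline\tau\}$ is dense in $\exp\mathfrak t$. For every $X\in\mathfrak t$, it follows that $\mathcal S$ contains $I+(e^X-I)\Pi$, and also

$$\lim_{j\to\infty}\big(I+(e^{X/j}-I)\Pi\big)^j=e^{X\Pi}.$$

Both signs of $X$ are available. By the Lie product and commutator formulas, $\mathcal S$ contains $\exp\mathfrak g$, where $\mathfrak g$ is the Lie algebra generated by $\mathfrak t\Pi$.

We claim that, for $K$ outside a proper algebraic set,

$$\inf_{\Psi\in\mathcal S}\|\Psi x\|=0\qquad\text{for every }x. \tag{20}$$

**Step 2: The case $q\ge2$.** It suffices to show that $\mathfrak g$ contains all traceless matrices, since for $x\ne0$ one of them maps $x$ to $-x$. Moreover, it suffices to do so for one $K$. Indeed, $n^2-1$ iterated brackets are then linearly independent, and they are traceless and polynomial in $K$.

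By controllability, no row of $G$ vanishes in the eigenbasis. Choose a real $K^\circ$ such that $H:=GK^\circ$ has only nonzero entries in that basis and $\operatorname{Im}H_{aa}\ne0$. Let $K=\epsilon K^\circ$, with $\epsilon>0$ small.

Take $X=\mathrm{diag}\{\mathrm is_a\}$, with $s_1,\dots,s_q$ rationally independent and the numbers $s_a\operatorname{Im}H_{aa}$, $a>0$, distinct. The eigenvalues of $X\Pi$ are

$$\mu_a=\mathrm is_a(1+\epsilon H_{aa})+O(\epsilon^2).$$

At $\epsilon=0$, the only coincidences among the differences $\mu_a-\mu_b$, $a\ne b$, are between the pairs $(a,b)$ and $(-b,-a)$ with $|a|\ne|b|$. For small $\epsilon>0$, these two differences are separated by $2\operatorname{Re}(\mu_a-\mu_b)\ne0$. Thus all the differences are distinct and nonzero.

Work in the eigenbasis of $X\Pi$. Polynomials in the map $[X\Pi,\cdot\,]$ then isolate individual off-diagonal entries. So the complexification of $\mathfrak g$ contains the $(a,b)$ matrix unit whenever some element of $\mathfrak g$ has a nonzero $(a,b)$ entry.

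Take $X'=\mathrm{diag}\{\mathrm is'_a\}\in\mathfrak t$, with the ratios $s'_a/s_a$, $a>0$, distinct. The eigenvector matrix of $X\Pi$ is $I+\epsilon V+O(\epsilon^2)$, where $V_{ab}=s_aH_{ab}/(s_b-s_a)$ for $a\ne b$. The $(a,b)$ entry of $X'\Pi$ in the new basis is therefore

$$\mathrm i\epsilon H_{ab}\,\frac{s'_as_b-s'_bs_a}{s_b-s_a}+O(\epsilon^2).$$

It is nonzero whenever $|a|\ne|b|$. Since $q\ge2$, these matrix units generate all traceless complex matrices. Taking real parts proves the claim.

**Step 3: The case $q=m=1$.** Choose coordinates in which $A$ is a rotation, and let $J$ be the quarter-turn. Exclude the gains with $\operatorname{tr}(J\Pi)=KJG=0$ or $\det\Pi=1+KG=0$.

If $\det\Pi>0$, one of $\pm J\Pi$ is Hurwitz, and (20) follows.

If $\det\Pi<0$, then $J\Pi$ has real eigenvalues with $|\mu_1|>|\mu_2|>0$ and unit eigenvectors $e_1,e_2$. For a suitable sign of $t$, the flow $e^{tJ\Pi}$ contracts the line $\mathbb Re_2$. It can also turn any point off this line arbitrarily close to the direction $\pm e_1$.

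The points $x+(e^{\theta J}-I)\Pi x$ form a circle with center $-GKx$ and radius $\|\Pi x\|$. For $x=e_a$, the center is $p_a=e_a+\mu_aJe_a$ and the radius is $|\mu_a|$. Both $p_1$ and $p_2$ are multiples of $G$, so

$$\operatorname{dist}(p_1,\mathbb Re_2)=|\mu_2|\sqrt{\frac{1+\mu_1^2}{1+\mu_2^2}}<|\mu_1| .$$

Hence the circle of every point with direction close to $\pm e_1$ meets $\mathbb Re_2$. This proves (20).

**Step 4: A model-free trigger.** A *policy* consists of a positive integer $\gamma$ and a nonempty finite list of pairs $(w,\hat\Psi_w)$, where $w$ is a word and $\hat\Psi_w$ is a rational $n\times n$ matrix. Fix an enumeration of all policies.

Each agent works in rounds. At the start of a round, it selects a word in its current policy that minimizes $\|\hat\Psi_wx_i\|$, and transmits according to that word. It then tests

$$\|x_i(\text{end})\|\le\tfrac12\|x_i(\text{start})\|+\gamma\max\|\hat x_j(t)\|. \tag{21}$$

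The maximum is over its neighbors and over the round, and is zero for the leader. If the test fails, the agent moves to the next policy.

For $i>0$, put $K_i:=\sum_{j\in\mathcal N_i}K_{ij}$. Outside a proper algebraic set of gains, every triple $(A_i,B_i,K_i)$ satisfies (20). By compactness of the unit sphere, finitely many words then give $\min_w\|\Psi_wx\|\le\|x\|/4$ for all $x$.

Choose rational $\hat\Psi_w$ within $1/8$ of $\Psi_w$. The selected word satisfies $\|\Psi_wx\|\le\|x\|/2$. For each fixed word, the neighbors' signals enter linearly. Thus, with $\gamma$ large, this policy never fails (21), and each agent changes policy only finitely often.

After the last change, the rounds have bounded length and all satisfy (21). If the neighbors' signals tend to zero, so do $x_i$ and $\hat x_i$. Induction along the acyclic graph completes the proof. ∎

## IV. Example

Let

$$A^\circ=\mathrm{diag}\{1,2,\dots,n\},\qquad B^\circ=[1\ \cdots\ 1]^\top .$$

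Take data with $ZZ^\top=I$, $Y=[A^\circ\ B^\circ]Z$, and $\Omega=\delta^2I$, where $\delta>0$. Then $\Sigma$ is the spectral-norm ball of radius $\delta$ about $[A^\circ\ B^\circ]$.

**Proposition 1** (*Exponential gap*).

1. If $\delta\le1/4$, every model in $\Sigma$ is controllable, so Theorem 1 applies.
2. If $\delta\ge4/\binom{2n}{n}$, no proper discrete-time LTI controller acting through a zero-order hold stabilizes all of $\Sigma$, whatever its order and sampling period.

*Proof.* 1) Fix $s\in\mathbb C$ and a complex unit row $\ell$. Put $\alpha:=\|\ell(A^\circ-sI)\|$ and $\beta:=|\ell B^\circ|$. Let $j_0\in\{1,\dots,n\}$ be nearest to $s$.

For $j\ne j_0$, we have $|s-j|\ge|j-j_0|-\tfrac12$. Therefore $\sum_{j\ne j_0}|\ell_j|^2\le4\alpha^2$ and $\sum_{j\ne j_0}|s-j|^{-2}\le\pi^2$. The Cauchy–Schwarz inequality gives $|\ell_{j_0}|\le\beta+\pi\alpha$. Hence

$$1\le(5+\pi^2)(\alpha^2+\beta^2)<16(\alpha^2+\beta^2).$$

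The smallest singular value of $[A^\circ-sI\ \ B^\circ]$ thus exceeds $1/4$ for every $s$. The Hautus test proves the claim.

2) We use the conformal-mapping method for gain margins [21]. Suppose that a controller with sampling period $\tau$ stabilizes all models obtained by replacing the last entry of $B^\circ$ with $1+\theta$, $|\theta|\le\delta$. Put $f_j:=e^{j\tau}$.

Let $p_0$ be the controller's characteristic polynomial, and let $p_j/p_0$ be its transfer function from the $j$th state. The closed-loop characteristic polynomial is

$$p_0(s)\prod_j(s-f_j)-\sum_jp_j(s)\,b_j\prod_{k\ne j}(s-f_k)=:\chi(s)+\theta\psi(s),$$

where $b_j=(f_j-1)/j$ for $j<n$ and $b_n=(1+\theta)(f_n-1)/n$. It follows that $\psi(f_j)=0$ for $j<n$, and $\psi(f_n)=\chi(f_n)$.

By stability, $\delta\psi/\chi$ is analytic for $|s|>1$, including infinity, and omits all real values of modulus at least one. The map $\zeta\mapsto2\zeta/(1+\zeta^2)$ takes the unit disc conformally onto the complement of those values. We can therefore write

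$$\delta\psi/\chi=2\zeta/(1+\zeta^2),$$

with $\zeta$ analytic and $|\zeta|<1$ on that region. Since $\zeta(f_j)=0$ for $j<n$, division by the corresponding Blaschke factors and the maximum principle give

$$|\zeta(f_n)|\le\prod_{j<n}\frac{f_n-f_j}{f_nf_j-1}=\prod_{j<n}\frac{\sinh\frac{(n-j)\tau}2}{\sinh\frac{(n+j)\tau}2}\le\prod_{j<n}\frac{n-j}{n+j}=\frac{2}{\binom{2n}{n}} .$$

At $f_n$ we have $\delta\psi/\chi=\delta$. Thus $\zeta(f_n)$ is real and positive, and $\delta<2\zeta(f_n)\le4/\binom{2n}{n}$. ∎

For $n=10$, periodically sampled LTI control requires $\delta<2.2\times10^{-5}$, while the fixed gain of Theorem 1 tolerates $\delta=0.25$. The smaller bound also limits every fixed-gain event-triggered design whose certificate covers transmission at each checking instant.

In this example, (2) gives a gain of the form $K=-\kappa B^{\circ\top}$. By eigenvalue interlacing, $A^\circ+B^\circ K$ has at least $n-1$ positive eigenvalues for every $\kappa>0$.

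The case $n=2$ shows how the trigger overcomes them. With $y=(x_1+x_2)/2$ and $z=(x_2-x_1)/2$, where subscripts denote state components, we have $\dot z=(3z+y)/2$. Continuous high-gain feedback enforces $y\approx0$ and leaves $\dot z\approx1.5z$. Rule (5) with $Fx=-7z$ instead makes $y$ oscillate about $-7z$, and the averaged equation is $\dot z=-2z$.

## V. Concluding Remarks

For full-rank data and inputs, fast per-actuator triggers, and freely initialized holds, fixed-gain consensus requires exactly that the consistent models be stabilizable. All adaptation can be placed in the transmission times. For the undamped agents of Theorem 2, almost every gain works without data.

These are feasibility results. In Theorem 1, the gains, the transmission rate, and the transient constant $\gamma$ may be very large, and no saving of transmissions is claimed. Theorem 2 allows arbitrarily sparse transmissions but gives no bound on the settling time. Two extensions remain open: Theorem 1 with one shared register for several inputs, and Theorem 2 on graphs with cycles.
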